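# The Price of Small Batches in Stochastic Multi-level Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a composition of $T$ smooth non-convex maps, each observed through unbiased values and Jacobian products of bounded variance. Methods with batch size one are known to reach the same $\mathcal O(\epsilon^{-4})$ rate as mini-batch methods. Their guarantees, however, are exponential in $T$, even when every level is non-expansive. We determine the true cost of a small batch. For non-expansive levels, normalized problem constants and any batch size $1\le b\le T$, the optimal number of samples per level is
$$\Theta\left(\frac{T}{\epsilon^4}+\frac{T\log(T/b)}{\epsilon^2}\right).$$
The upper bound comes from a pipelined recursive correction scheme that needs no average smoothness, clipping or bounded function values. The lower bound holds for all randomized methods built from forward and backward passes. At fixed accuracy, the optimal dependence on depth is therefore $T$ with batches and $T\log T$ without them.

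## 1 Introduction

This paper concerns the problem
$$\min_x F(x)=f_T\circ\cdots\circ f_1(x),$$
in which each level $f_i$ and its Jacobian $J_i$ are available only through unbiased samples $f_i(\cdot;\xi)$ and $J_i(\cdot;\xi)$. The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Such objectives arise in risk-averse optimization and in training graph neural networks with subsampling (Balasubramanian et al., 2022).

Removing mini-batches is a recurring aim in this area. Jiang et al. (2026) give a mini-batch method, MML, and a batch-free method, MMLFA, and establish the rate $\mathcal O(\epsilon^{-4})$ for both. This suggests that batches can be dropped for free. However, the comparison treats $T$ as a constant. Both bounds contain the factor $(L_f^2+\sigma^2)^T$, where $L_f$ is the Lipschitz constant of a level and $\sigma^2$ is its variance. This factor is exponential even for $L_f=1$.

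The exponential growth is a property of the gradient estimator, which averages products of sampled Jacobians. Prefix any instance with $m$ identity levels whose Jacobian samples are $0$ or $2I$ with equal probability. Each product then vanishes with probability at least $1-2^{-m}$, so $\Omega(2^m)$ samples are needed before the estimator becomes nonzero. A batch allows one to average at each level before multiplying. With one sample per level and per pass, a level that stops to average keeps the following levels waiting. We therefore ask: *How many samples does a deep composition require at a given batch size, and can batches really be dropped for free?*

We answer this question up to absolute constants. Our contributions are the following.

- We propose the Pipelined Multi-Level method (PML). With batch size $b\le T$, it uses $\mathcal O(T\epsilon^{-4}+T\epsilon^{-2}\log(T/b))$ samples per level. For $b=1$, this replaces the exponential dependence on depth by a nearly linear one.
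- We prove a matching lower bound for every $1\le b\le T$. It allows exact function values and unlimited memory and computation.
- It follows that small batches can require strictly more samples than large ones, which never happens for a single level. The optimal order $T\epsilon^{-4}$ is attainable exactly when $\log(T/b)=\mathcal O(\epsilon^{-2})$.

## 2 Related Work

We first discuss multi-level methods and then the sources of our techniques.

### 2.1 Multi-level Optimization

Yang et al. (2019) obtained rates whose exponent depends on $T$. Balasubramanian et al. (2022) introduced a batch-free method with linearized value estimates. They reported the rate $\mathcal O(\epsilon^{-4})$ and noted that their constants can be exponential in $T$. Jiang et al. (2026) identified a dependence gap in that analysis and treated a clipped variant under bounded function values. Their work is the closest to ours.

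Other results assume that the sampled maps are themselves smooth (Chen et al., 2021). Under this assumption, Zhang and Xiao (2021) obtain $\mathcal O(\epsilon^{-3})$ with large batches. Their constants are polynomial in $T$ and in products of the Lipschitz constants of the samples. Jiang et al. (2022) reach the same rate in $\epsilon$ with constant batches. The last two methods maintain full Jacobian matrices. Optimality claims in this literature rest on the single-level bound of Arjevani et al. (2023), which involves neither depth nor batch size.

### 2.2 Propagation Along Noisy Chains

Bakong et al. (2026) study how the variance of unbiased vector-Jacobian products accumulates during backpropagation. Our correction step draws on nonlinear multigrid (Brandt, 1977), which Günther et al. (2020) applied across network layers. It also draws on variance reduction and its nested form (Johnson and Zhang, 2013; Zhou et al., 2020). Estimating a difference by a derivative at a random intermediate point is a known device (Zhang et al., 2020).

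In information theory, one bit can cross $T$ noisy channels in time $\mathcal O(T)$ (Rajagopalan and Schulman, 1994; Ling and Scarlett, 2022). So can an analog source when feedback is available (Domanovitz et al., 2023). Our schedule resembles the hierarchy of Ling and Scarlett, and, like these works, we use a recursion over position and time. In our problem the maps themselves are unknown, and the method sees the observations of all levels.

Our hard objective follows the zero-chains of Carmon et al. (2020) and Arjevani et al. (2023). We split it into even and odd terms as in distributed lower bounds (Arjevani and Shamir, 2015).

## 3 Pipelined Multi-level Algorithm

This section states the model, develops the method and gives its guarantee. All proofs are in the appendix.

### 3.1 Assumptions

Matrix norms are operator norms.

**Assumption 3.1.** The initial point is $0$, and $F(0)-\inf F\le\Delta$.

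**Assumption 3.2.** Each $f_i$ is $1$-Lipschitz, and each $J_i$ is $(1/T)$-Lipschitz.

**Assumption 3.3.** All samples are independent. The estimates $f_i(u;\xi)$ and $J_i(u;\xi)$ are unbiased, with
$$\mathbb E\|f_i(u;\xi)-f_i(u)\|^2\le\sigma^2,\qquad \mathbb E\|J_i(u;\xi)-J_i(u)\|^2\le\sigma^2.$$

**Remark:** Non-expansiveness rules out exponential growth of the objective itself. The constant $1/T$ is a choice of units that makes $F$ $1$-smooth. If the Jacobians are $L_J$-Lipschitz, put $L=TL_J$ and replace $f_i$ by $Lf_i(\cdot/L)$. This preserves gradient norms and changes $(\Delta,\sigma)$ to $(L\Delta,\sigma\max\{1,L\})$.

**Definition 3.4.** A method with *batch size $b$* proceeds in *sweeps*. In each sweep, every level receives $b$ fresh samples.

1. The forward pass visits $i=1,\dots,T$. For each sample $\xi$ of level $i$, the method chooses $u,v$ and observes $f_i(u;\xi)$ and $J_i(u;\xi)v$.
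2. The backward pass visits $i=T,\dots,1$. For each sample, the method chooses $w$ and observes $J_i(u;\xi)^\top w$ at the same $u$.

The samples are then discarded. Every choice may depend on all earlier observations and on private randomness. A method that makes $S$ sweeps has *sample complexity* $N=bS$.

**Remark:** These are the operations of automatic differentiation. One iteration of MML is one sweep, and one iteration of MMLFA is one sweep with $b=1$.

### 3.2 The Proposed Method

Let $\kappa=1+\sigma^2T/b$. Our method submits the same query to the $b$ samples of a level and averages the answers. A value then has variance at most $\kappa/T$, and a product with a vector $v$ has variance at most $(\kappa/T)\|v\|^2$.

We treat both passes in the same way. A *chain* consists of a starting point $y_0$ and $1$-Lipschitz *stages* $\phi_1,\dots,\phi_m$. Its *trajectory* is $y_j=\phi_j(y_{j-1})$.

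- The *forward chain* at $x$ has $y_0=x$ and $\phi_j=f_j$.
- The *backward chain* at $u_0,\dots,u_{T-1}$ has $y_0=1$ and $\phi_j(w)=J_i(u_{i-1})^\top w$, where $i=T+1-j$.

For a random sequence $a=(a_0,\dots,a_m)$, write $\|a\|_\star=\max_j(\mathbb E\|a_j\|^2)^{1/2}$. We call two consecutive sweeps a *tick*.

**Lemma 3.5.** For either chain, each stage can produce in each tick an unbiased estimate of $\phi_j(p)-\phi_j(q)$ with variance at most $(2\kappa/T)\|p-q\|^2$. The point $q$ must be known when the tick starts. The point $p$ may depend on the estimates of earlier stages in the same tick.

Let $\mathcal I_j^B(p,q)$ denote the average of $B$ such estimates. They remain valid if a constant, even an unknown one, is added to $\phi_j$.

A chain is *anchored* at $(z,c)$ if $c_j=\phi_j(z_{j-1})$ for every $j$. We cannot observe anchors exactly, but noisy anchors are exact for a nearby chain.

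**Lemma 3.6.** Given a chain and a sequence $z$, let $c_1,\dots,c_m$ be conditionally independent and unbiased estimates of $\phi_j(z_{j-1})$. The chain with the same starting point and stages $\tilde\phi_j=\phi_j+c_j-\phi_j(z_{j-1})$ is anchored at $(z,c)$. Its trajectory satisfies
$$\|\tilde y-y\|_\star^2\le\sum_j\mathbb E\|c_j-\phi_j(z_{j-1})\|^2.$$

Algorithm 1 improves an anchored guess. It passes over the chain once, re-anchors at the result, and passes over the chain again. Its parameters are
$$\gamma=2^{13}\kappa/T,\qquad m_0=\max\{1,\lfloor1/\gamma\rfloor\},\qquad m_h=3^hm_0,\qquad B_h=\lceil\gamma m_h\rceil.$$

> **Algorithm 1:** $\mathrm{Solve}_h(y_0;z,c)$, for a chain of $m_h$ stages
>
> If $h=0$, set $\hat y_0=y_0$ and $\hat y_j=c_j+\mathcal I_j^{B_0}(\hat y_{j-1},z_{j-1})$, and return $\hat y$. Otherwise:
>
> 1. Set $\bar y=\mathrm{Pass}_h(y_0;z,c)$.
> 2. Set $\bar c_j=c_j+\mathcal I_j^{B_h}(\bar y_{j-1},z_{j-1})$ for every $j$.
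> 3. Return $\mathrm{Pass}_h(y_0;\bar y,\bar c)$.
>
> Here $\mathrm{Pass}_h$ runs $\mathrm{Solve}_{h-1}$ on three consecutive blocks of equal length. The first block starts from $y_0$, and each later block starts from the last output of the preceding one.

**Lemma 3.7.** If the chain is anchored at $(z,c)$, the output of $\mathrm{Solve}_h$ satisfies $\|\hat y-y\|_\star\le\frac1{16}\|z-y\|_\star$. The chain and the anchors may be random, provided they are independent of the samples used by the call.

The saving comes from overlapping these operations in time. We say that a routine has *offsets* $0=o_1\le\dots\le o_m$ and *width* $w$ if it can be scheduled as follows. Given $y_0$ at time $0$ and $(z_{j-1},c_j)$ at time $o_j$, it uses stage $j$ only in ticks $o_j+1,\dots,o_j+w$, and it knows $\hat y_j$ at time $o_j+w$.

**Lemma 3.8.** $\mathrm{Solve}_h$ has a deterministic schedule with width at most $6\gamma m_h$ and largest offset at most $4h\gamma m_h$.

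**Remark:** Tripling the length only doubles the number of recursive calls seen by a stage. This keeps the width linear. The factor $h$ appears only in the offsets, so it is paid once when several calls follow one another.

Let $h_*$ be the least integer $h\ge0$ with $m_h\ge T$, and pad both chains with exact identity stages. Given a guess $u$ with $u_0=y_0$, the procedure $\mathrm{Refine}(u,\delta)$ repeats the following while $\delta>\epsilon/4$.

1. Let $c_j$ be the average of $\lceil64\kappa/\delta^2\rceil$ direct estimates of $\phi_j(u_{j-1})$, one per tick.
2. Replace $u$ by $\mathrm{Solve}_{h_*}(y_0;u,c)$, and halve $\delta$.

> **Algorithm 2:** PML
>
> Set $x^1=0$ and $K=\lceil4\Delta/\epsilon^2\rceil$. For $k=1,\dots,K$:
>
> 1. Set $u_0=x^k$. In one sweep, let $u_i$ be the sampled value of $f_i(u_{i-1})$.
> 2. Run $\mathrm{Refine}(u,\sqrt\kappa)$ on the forward chain at $x^k$.
> 3. Set $v=(1,0,\dots,0)$ and run $\mathrm{Refine}(v,1)$ on the backward chain at $u$.
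> 4. Set $x^{k+1}=x^k-v_T$.
>
> Return $\hat x$ chosen uniformly from $x^1,\dots,x^K$.

**Theorem 3.9.** Under Assumptions 3.1–3.3, for every $b\ge1$ and $\epsilon\in(0,1]$, PML ensures $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ with
$$N=\mathcal O\left((b+\sigma^2T)\Big(1+\frac{\Delta}{\epsilon^2}\Big)\Big(\frac1{\epsilon^2}+\log\Big(1+\frac{\sigma^2T}b\Big)\Big)\right).$$
The hidden constant is absolute.

**Remark:** For $\Delta=\sigma=1$ and $b\le T$, this is $\mathcal O(T\epsilon^{-4}+T\epsilon^{-2}\log(T/b))$.

## 4 A Matching Lower Bound

The logarithm in Theorem 3.9 comes from time spent waiting for other levels. We now show that every method must wait this long. We begin with an estimation game that isolates the backward pass.

Fix integers $m,b,Q\ge1$ and $t\ge0$, and a number $s>0$. For a large integer $D$, put $D_j=D^{j+1}$. Draw $a$ uniformly from the unit sphere of $\mathbb R^{D_0}$. Independently, draw matrices $G_j\in\mathbb R^{D_j\times D_{j-1}}$, $1\le j\le m$, with i.i.d. $N(0,1/D_j)$ entries. The target is
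$$g=G_m\cdots G_1a.$$
A player makes at most $Q$ adaptive queries of two kinds.

- An *exact query* returns $G_j^\top v$.
- A *noisy query* returns $G_jw+s\zeta$, where $\|w\|=1$ and $\zeta\sim N(0,I/D_j)$ is fresh.

The queries are grouped into rounds $0,\dots,t$, and the player decides when a round ends. Round $0$ has no further restriction. The vector $a$ is revealed at the start of round $1$, if there is one. In each round from then on, each matrix accepts at most $b$ noisy queries. Finally, the player lists at most $Q$ vectors of norm at most one. The player *wins* if one of them has inner product greater than $1/8$ with $g$.

**Lemma 4.1.** Let $\tau_1,\dots,\tau_m$ be i.i.d. nonnegative integers with $\Pr(\tau\ge k)=s^2/(s^2+bk)$. As $D\to\infty$, uniformly over players,
$$\Pr(\text{win})\le64\Pr(\tau_1+\dots+\tau_m<t)+o(1).$$

**Remark:** After $k$ rounds spent measuring one product $G_jw$, a fraction $s^2/(s^2+bk)$ of its variance remains. The lemma says that this fraction acts as the tail of a delay, and that delays add across levels. These delays have infinite mean, as in the St. Petersburg game, so their sum grows faster than linearly.

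**Lemma 4.2.** Let $s=1/2$ and $\theta=m/(5b)\ge64$. For $t=\lfloor\frac14\theta\ln\theta\rfloor$, we have $\Pr(\tau_1+\dots+\tau_m<t)\le1/512$.

We next force an optimizer to play $\Omega(\epsilon^{-2})$ games in succession. Fix two smooth nondecreasing functions:

- $\psi$ equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$.
- $\chi$ takes values in $[0,6]$, equals $3+z$ on $[-2,2]$, and has zero derivative outside $[-3,3]$.

Let $R(x)=\sqrt{1+\|x\|^2}$. For vectors $g^1,\dots,g^n$ and blocks $x=(x_1,\dots,x_n)$, define
$$z_0=1,\qquad z_l=\frac{\langle g^l,x_l\rangle}{R(x_l)},\qquad H(x)=\sum_{l=1}^nR(x_l)-\sum_{l=1}^n\psi(z_{l-1})\chi(z_l).$$

**Lemma 4.3.** Suppose that $3/4\le\|g^l\|^2\le4$ for all $l$. Then $H(0)-\inf H\le6n$, and $\|\nabla H(x)\|\ge1/12$ whenever $z_n\le1/4$.

We place the even terms of $H$ in the first levels and the odd terms in the last levels. The random matrices lie between them. Each odd direction then has to cross all the matrices, and it cannot start until the previous direction has been found.

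**Theorem 4.4.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $T\ge6$, $1\le b\le T$ and $\epsilon\le\epsilon_0$. Suppose that a method with batch size $b$ and sample complexity $N$ ensures $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance, of any dimensions, that satisfies Assumptions 3.1–3.3 with $\Delta=\sigma=1$. Then
$$N\ge c\left(\frac T{\epsilon^4}+\frac{T\log(T/b)}{\epsilon^2}\right).$$
This holds even if function values are exact.

**Remark:** Theorems 3.9 and 4.4 match simultaneously in $T$, $b$ and $\epsilon$. At fixed accuracy, even $b=T^{0.99}$ requires $\Omega(T\log T)$ samples. The instance behind the logarithmic term also satisfies average smoothness.

**Remark:** The logarithmic term dominates only when $\log(T/b)\gtrsim\epsilon^{-2}$, and its hard instance is very wide. The term depends on the access allowed in Definition 3.4. A method that can store samples or full Jacobian matrices can assemble a batch over time.

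## 5 Conclusion

We determined the sample complexity of non-expansive multi-level optimization jointly in depth, accuracy and batch size. Pipelined recursive correction removes the exponential dependence on depth with a single sample per level and per sweep. Compared with a batch of size $T$, a batch of size $b$ adds a term of order $T\epsilon^{-2}\log(T/b)$, and no method built from forward and backward passes can avoid it.

## Appendix

### A Proof of Lemma 3.5

The backward chain is linear, so one product with $p-q$ suffices.

For the forward chain, write $\hat f_j$ and $\hat J_j$ for batch averages, and put $e=p-q$. In the first sweep, sample $\hat f_j(q)$. This sample is used for nothing else, so its noise is independent of $p$ given the past. The second sweep has two cases.

If $\|e\|>1$, return $\hat f_j(p)-\hat f_j(q)$. This is unbiased, with variance at most $2\kappa/T\le(2\kappa/T)\|e\|^2$.

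If $\|e\|\le1$, return $\hat J_j(q+Ue)e$, with $U$ uniform on $[0,1]$. Its mean is $\int_0^1J_j(q+re)e\,dr=f_j(p)-f_j(q)$. Its variance is at most
$$\frac{\sigma^2}b\|e\|^2+\mathbb E\|(J_j(q+Ue)-J_j(q))e\|^2\le\Big(\frac{\sigma^2}b+\frac1{T^2}\Big)\|e\|^2\le\frac\kappa T\|e\|^2.\qquad\square$$

### B Proof of Lemma 3.6

Let $\zeta_j=c_j-\phi_j(z_{j-1})$. Then
$$\tilde y_j-y_j=\phi_j(\tilde y_{j-1})-\phi_j(y_{j-1})+\zeta_j.$$
Given the chain and $z$, the point $\tilde y_{j-1}$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. The cross term therefore has mean zero, and
$$\mathbb E\|\tilde y_j-y_j\|^2\le\mathbb E\|\tilde y_{j-1}-y_{j-1}\|^2+\mathbb E\|\zeta_j\|^2.$$
Summing over $j$ proves the claim. $\square$

### C Proof of Lemma 3.7

The schedule is deterministic, and each sample enters at most one estimate. We may thus analyze the estimates in the order of the pseudocode, each with fresh randomness. Put $Z=\|z-y\|_\star$. By Lemma 3.5 and the choice of $B_h$,
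$$\operatorname{Var}\mathcal I_j^{B_h}(p,q)\le\frac{\|p-q\|^2}{4096\,m_h}.\tag{1}$$
We use induction on $h$.

**Base case.** Let $E_j=\mathbb E\|\hat y_j-y_j\|^2$. The conditional mean of $\hat y_j$ is $\phi_j(\hat y_{j-1})$, so (1) gives
$$E_j\le E_{j-1}+\frac{E_{j-1}+Z^2}{2048\,m_0}.$$
Since $E_0=0$, we obtain $E_j\le(e^{1/2048}-1)Z^2\le Z^2/256$.

**Error of a pass.** Suppose that the claim holds for $h-1$. Consider a block whose starting point has root-mean-square error at most $vZ$. Let $y'$ be the exact trajectory of the block from that point. Non-expansiveness gives $\|y'-y\|_\star\le vZ$ on the block. By the induction hypothesis, the output of the block is within $\frac1{16}(1+v)Z$ of $y'$.

Each block thus multiplies $1+v$ by at most $17/16$. Since $(17/16)^3-1<1/5$, the routine $\mathrm{Pass}_h$ reduces the error by a factor of five on every anchored chain.

**Correction.** We have $\|\bar y-y\|_\star\le Z/5$, and hence $\|\bar y-z\|_\star\le6Z/5$. The vectors $\bar c_j$ are conditionally independent and unbiased for $\phi_j(\bar y_{j-1})$. Let $\tilde y$ be the trajectory of the shifted chain anchored at $(\bar y,\bar c)$. Lemma 3.6 and (1) give
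$$\nu:=\|\tilde y-y\|_\star\le\frac1{64}\cdot\frac{6Z}5=\frac{3Z}{160}.$$
The second pass is a valid pass on the shifted chain. Therefore
$$\|\hat y-y\|_\star\le\nu+\frac15\Big(\frac Z5+\nu\Big)\le\Big(\frac1{25}+\frac9{400}\Big)Z=\frac Z{16}.\qquad\square$$

### D Proof of Lemma 3.8

Let $w_h$ be the width and $\ell_h$ the largest offset. Since $\gamma m_0\ge1/2$, we have $B_h\le2\gamma m_h$.

At least one of $m_0$ and $B_0$ equals $1$. By Lemma 3.5, $\mathrm{Solve}_0$ takes $B_0$ ticks in either case. Thus $w_0=B_0$ and $\ell_0=0$.

For $\mathrm{Pass}_h$, delay block $q\in\{0,1,2\}$ by $q(\ell_{h-1}+w_{h-1})$. Its starting point is then ready in time. The resulting offsets are nondecreasing, and the width is $w_{h-1}$.

In $\mathrm{Solve}_h$, the vector $\bar y_{j-1}$ is known by time $o_j+w_{h-1}$. Stage $j$ uses the next $B_h$ ticks to compute $\bar c_j$. The second pass can then follow the schedule of the first, delayed by $w_{h-1}+B_h$. Consequently,
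$$w_h=2w_{h-1}+B_h,\qquad\ell_h=3\ell_{h-1}+2w_{h-1}.$$
Induction gives $w_h\le6\gamma m_h$ and $\ell_h\le4h\gamma m_h$. $\square$

### E Proof of Theorem 3.9

**Accuracy of Refine.** We show that $\|u-y\|_\star\le\delta$ holds throughout. For the initial forward sweep, the recursion of Appendix B gives $\|u-y\|_\star^2\le\kappa$. For the backward chain, the initial bound follows from $\|y_j\|\le1$.

Suppose that the bound holds before a repetition. A direct estimate has mean squared error at most $4\kappa/T$. For the backward chain, this uses $\|u\|_\star\le1+\delta\le2$. Lemma 3.6 then gives $\|\tilde y-y\|_\star\le\delta/4$. By Lemma 3.7, the new error is at most
$$\frac\delta4+\frac1{16}\cdot\frac{5\delta}4\le\frac\delta2.$$

**Cost of Refine.** We have $m_{h_*}\le3T$ and $3^{h_*}\le2\gamma m_{h_*}$. Hence $w_{h_*}=\mathcal O(\kappa)$ and $\ell_{h_*}=\mathcal O(\kappa\log2\kappa)$.

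All repetitions share the same offsets. Indeed, suppose that each $u_j$ is known by time $t+o_j$. Then $u_{j-1}$ is also known by that time, and stage $j$ can begin computing $c_j$. The new $u_j$ is known $\lceil64\kappa/\delta^2\rceil+w_{h_*}$ ticks later.

There are $\mathcal O(\log(2\kappa/\epsilon))$ repetitions, and $\delta^{-2}$ grows geometrically. The total number of ticks is therefore
$$\ell_{h_*}+\sum_\delta\big(\lceil64\kappa/\delta^2\rceil+w_{h_*}\big)=\mathcal O\big(\kappa\log\kappa+\kappa\epsilon^{-2}\big).\tag{2}$$

**Descent.** Let $y$ be the forward trajectory at $x^k$. Telescoping gives
$$\|J_T(u_{T-1})\cdots J_1(u_0)-\nabla F(x^k)^\top\|\le\frac1T\sum_{i=1}^T\|u_{i-1}-y_{i-1}\|.$$
Both calls to Refine end with error at most $\epsilon/4$, so $\mathbb E\|v_T-\nabla F(x^k)\|^2\le\epsilon^2/4$.

The same telescoping shows that $F$ is $1$-smooth. Hence
$$F(x^{k+1})\le F(x^k)-\tfrac12\|\nabla F(x^k)\|^2+\tfrac12\|v_T-\nabla F(x^k)\|^2.$$
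Summing yields $\mathbb E\|\nabla F(\hat x)\|^2\le2\Delta/K+\epsilon^2/4\le\epsilon^2$. The bound on $N$ follows from (2) and $b\kappa=b+\sigma^2T$. $\square$

### F Proof of Lemma 4.1

Let $\mathcal H_r$ contain the player's randomness and the transcript through round $r$. Define
$$g_0=a,\qquad g_j=G_jg_{j-1},\qquad\mu_j(r)=\mathbb E[g_j\mid\mathcal H_r],\qquad A_j(r)=\mathbb E\|\mu_j(r)\|^2.$$

For $x>0$, all singular values of $G_j$ are within $D^{-1/2}+x$ of $1$ with probability at least $1-2e^{-D_jx^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Thus $\|G_j^\top G_j-I\|\to0$ in every $L^p$ with $p<\infty$. In particular, the matrices and their conditional means have moments bounded uniformly in $D$.

**Step 1: the posterior.** Once the transcript is fixed, so are all queries, and each answer involves only one of $a,G_1,\dots,G_m$. These variables therefore remain independent given $\mathcal H_r$. Gaussian conditioning gives the conditional law
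$$G_j=\hat G_j+D_j^{-1/2}\,\Pi_jW_jP_j^{1/2},\qquad P_j=\Big(I+s^{-2}\sum_www^\top\Big)^{-1}.\tag{3}$$
Here $\hat G_j=\mathbb E[G_j\mid\mathcal H_r]$, the matrix $W_j$ is standard Gaussian, and the sum runs over the noisy queries made to $G_j$. The matrix $\Pi_j$ projects onto the orthogonal complement of the exact queries made to $G_j$. Indeed, the noisy queries give every row the precision matrix $D_jP_j^{-1}$, and the exact queries then fix $(I-\Pi_j)G_j$.

By conditional independence, $\mu_j(r)=\hat G_j\mu_{j-1}(r)$. In particular, $\mu_j(0)=0$.

**Step 2: known vectors are nearly orthogonal to future information.** We claim that every $\mathcal H_r$-measurable $w$ with $\|w\|\le1$ satisfies
$$\mathbb E\langle w,g_j-\mu_j(r)\rangle^2=o(1).\tag{4}$$
To see this, expand
$$g_j-\mu_j(r)=\hat G_j\cdots\hat G_1(a-\mu_0(r))+\sum_{i=1}^j\hat G_j\cdots\hat G_{i+1}(G_i-\hat G_i)g_{i-1}.$$
The conditional covariance of $a$ is at most $I/D$. By (3), given $\mathcal H_r$ and $g_{i-1}$, the vector $(G_i-\hat G_i)g_{i-1}$ is centered with covariance at most $\|g_{i-1}\|^2I/D$. The inner product of $w$ with each term thus has second moment $\mathcal O(1/D)$. This proves (4).

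**Step 3: the loss at one matrix.** By (3),
$$\hat G_j^\top\hat G_j=\mathbb E[G_j^\top G_j\mid\mathcal H_r]-\frac{\operatorname{rank}\Pi_j}{D_j}P_j,$$
and $\operatorname{rank}\Pi_j\ge D_j-Q$. Writing $\mu=\mu_{j-1}(r)$, we obtain
$$A_j(r)=A_{j-1}(r)-\mathbb E[\mu^\top P_j\mu]+o(1).\tag{5}$$

For $1\le q\le r$, let $d_q=\mu_{j-1}(q)-\mu_{j-1}(q-1)$ and $\pi_q=\mathbb E\|d_q\|^2$. The $d_q$ are martingale differences with sum $\mu$, so $\pi_q=A_{j-1}(q)-A_{j-1}(q-1)$. Set
$$c_q=\frac{s^2}{s^2+b(r-q+1)}=\Pr(\tau>r-q),\qquad y=\sum_{q=1}^rc_qd_q.$$
Completing the square gives
$$\mu^\top P_j\mu\ge2\langle\mu,y\rangle-\|y\|^2-s^{-2}\sum_w\langle w,y\rangle^2.\tag{6}$$

Pad the noisy queries with zero vectors, so that round $0$ has $Q$ of them and every other round has $b$. Let $w$ belong to round $k$. The sequence $\langle w,\mu_{j-1}(q)\rangle$, $q\ge k$, is a martingale closed by $\langle w,g_{j-1}\rangle$. By (4), $\mathbb E\langle w,d_q\rangle^2=o(1)$ for every $q>k$. Therefore
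$$\mathbb E\langle w,y\rangle^2\le\mathbb E\Big\|\sum_{q\le k}c_qd_q\Big\|^2+o(1)=\sum_{q\le k}c_q^2\pi_q+o(1).$$
When this is summed over the queries, the index $q$ appears $b(r-q+1)$ times. Taking expectations in (6) yields
$$\mathbb E[\mu^\top P_j\mu]\ge\sum_q\pi_q\Big(2c_q-c_q^2\Big(1+\frac{b(r-q+1)}{s^2}\Big)\Big)-o(1)=\sum_q\pi_qc_q-o(1).$$

**Step 4: adding the delays.** Set $A_j(r)=0$ for $r<0$. Substituting the last bound into (5) gives
$$A_j(r)\le\sum_{q=1}^r\pi_q\Pr(\tau\le r-q)+o(1)=\mathbb E\,A_{j-1}(r-\tau)+o(1).$$
Since $A_0(r)=\mathbf 1\{r\ge1\}$, induction on $j$ yields $A_m(t)\le\Pr(\tau_1+\dots+\tau_m<t)+o(1)$.

Each listed vector $x$ satisfies $|\langle x,g\rangle|\le\|\mu_m(t)\|+|\langle x,g-\mu_m(t)\rangle|$. There are at most $Q$ of them, so (4) gives $\mathbb E\max_x\langle x,g\rangle^2\le A_m(t)+o(1)$. Markov's inequality completes the proof. $\square$

### G Proof of Lemma 4.2

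For $k\ge1$, we have $\Pr(\tau\ge k)=1/(1+4bk)\ge1/(5bk)$. For $0<\beta<1$, it follows that
$$1-\mathbb Ee^{-\beta\tau}=(e^\beta-1)\sum_{k\ge1}e^{-\beta k}\Pr(\tau\ge k)\ge\frac\beta{5b}\ln\frac1{1-e^{-\beta}}\ge\frac\beta{5b}\ln\frac1\beta.$$
Take $\beta=\theta^{-1/2}$. Chernoff's bound gives
$$\Pr\Big(\sum_j\tau_j<t\Big)\le e^{\beta t-\theta\beta\ln(1/\beta)}\le e^{-\frac14\sqrt\theta\ln\theta}\le\frac1{512}.\qquad\square$$

### H Proof of Lemma 4.3

The first claim follows from $H(0)\le n$ and $H\ge-5n$.

For the second, let $l$ be the first index with $z_l\le1/4$. Abbreviate $g=g^l$, $z=z_l$, $R=R(x_l)$ and $\rho=x_l/R$. Since $\psi(z_{l-1})=1$ and $|z|\le2$,
$$\nabla_{x_l}H=\rho-\frac cR(g-z\rho),\qquad c=1+\psi'(z_l)\chi(z_{l+1})\ge1.$$
The last term of $c$ is absent if $l=n$. Using $\|\rho\|^2=1-R^{-2}$ and $z^2\le\|g\|^2\|\rho\|^2$, we find
$$\langle g-z\rho,\,g-\rho\rangle=\|g\|^2-z^2-\frac z{R^2}\ge\frac{\|g\|^2-z}{R^2}\ge\frac1{2R^2}.$$
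Consequently,
$$\langle\nabla_{x_l}H,\,\rho-g\rangle\ge\frac34-\frac1{R^2}+\frac1{2R^3}\ge\frac14,$$
because the middle expression is increasing for $R\ge1$. Finally, $\|\rho-g\|\le3$. $\square$

### I Proof of Theorem 4.4

We use one random instance for each term of the bound. Let $M=\lfloor T/6\rfloor$. The even integer $n$ and the scale $\lambda$ will be chosen with $\lambda\sqrt n\le1$. For a function $E$, write $E^\lambda=\lambda^2E(\cdot/\lambda)$.

In both instances, $g^1,\dots,g^n$ are independent targets of the game, with data $a^l$ and $G_j^l$. Function values are exact, and Jacobians are exact unless stated otherwise. Identity levels are appended to reach depth $T$.

**Instance A.** Each target uses one matrix, so $g^l=G_1^la^l$. The levels are $x\mapsto(x,0)$, then $M$ copies of
$$(x,e)\mapsto(x,\,e+H^\lambda(x)/M),$$
and then $(x,e)\mapsto e$.

The $M$ copies have noisy Jacobians. At a given argument of $H$, let $l=1+\max\{k:z_k>1/8\}$. If $l\le n$, the gradient of $H$ contains the term
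$$-\psi(z_{l-1})\,\chi'(z_l)\,\nabla^2R(x_l)\,g^l$$
in block $l$. A sample replaces the last factor $g^l$ by $g^l+s\zeta$, where $s=M/\lambda$ and $\zeta\sim N(0,I/D_1)$.

**Instance B.** Each target uses $M$ matrices. Define
$$H_{\rm in}(x)=\sum_lR(x_l)-\sum_{l\text{ even}}\psi(z_{l-1})\chi(z_l),\qquad H_{\rm out}(x,p)=-\sum_{l\text{ odd}}\psi(z_{l-1})\,\chi\Big(\frac{\langle a^l,p_l\rangle}{R(x_l)}\Big).$$
The first level is $x\mapsto(x,p,e)=(x,x,0)$. It is followed by:

1. $M$ levels, each adding $H_{\rm in}^\lambda(x)/M$ to $e$;
2. for $j=M,\dots,1$, a *matrix level* replacing every $p_l$ by $(G_j^l)^\top p_l$;
3. $M$ levels, each adding $H_{\rm out}^\lambda(x,p)/M$ to $e$;
4. the map $(x,p,e)\mapsto e$.

After the matrix levels, $\langle a^l,p_l\rangle=\langle g^l,x_l\rangle$. The composition is thus again $H^\lambda$. A Jacobian sample of a matrix level replaces each $G_j^l$ by $G_j^l+sZ^l$. Here $s=1/2$, and the $Z^l$ are fresh independent matrices with the law of $G_j^l$.

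In both instances, we call the levels that add to $e$ *adding levels*.

**Step 1: verifying the assumptions.** Call a realization *good* if $\|G_j^l\|\le1+1/T$ and $3/4\le\|g^l\|^2\le4$ for all $j,l$. This event has probability $1-o(1)$ as $D\to\infty$. Fix a good realization.

In A, the Jacobian noise has norm at most $(\lambda/M)s\|\zeta\|=\|\zeta\|$. In B, its second moment is $\frac14\mathbb E\max_l\|Z^l\|^2=\frac14+o(1)$. Assumption 3.3 therefore holds with $\sigma=1$ for large $D$.

Every summand of $H$, $H_{\rm in}$ and $H_{\rm out}$ has first and second derivatives bounded by an absolute constant. To check this, note that $R\ge1$ and $\|\nabla R\|,\|\nabla^2R\|\le1$. A quotient $q=\langle a,p\rangle/R(x)$ then has first and second derivatives of size $\mathcal O(1+|q|)$, and the same holds for $z_l$. Moreover, the derivatives of $\psi$ and $\chi$ vanish outside $[-3,3]$.

Each block enters a bounded number of summands. Hence the three functions have gradients of norm $\mathcal O(\sqrt n)$ and Hessians of norm $\mathcal O(1)$. Since $\lambda\sqrt n\le1$, an adding level is $(1+\mathcal O(1/M))$-Lipschitz and has an $\mathcal O(1/M)$-Lipschitz Jacobian.

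There are thus deterministic Lipschitz bounds $L_i\ge1$ for the levels, and an absolute constant $C\ge1$, such that $\prod_iL_i\le C$ and all Jacobians are $(C/T)$-Lipschitz. Put $r_0=C^{-2}$ and $r_i=L_ir_{i-1}$, and replace $f_i$ by $f_i(r_{i-1}\cdot)/r_i$. This enforces Assumption 3.2 and does not increase the noise. The objective becomes $F(x)=H^\lambda(r_0x)/r_T$.

Choose $\lambda=48C\epsilon$, and let $n$ be the largest even integer not exceeding $(3C\lambda)^{-2}$. For small $\epsilon_0$, we have $n=\Theta(\epsilon^{-2})$. Lemma 4.3 gives
$$F(0)-\inf F\le6n\lambda^2C^2\le1,\qquad\|\nabla F\|\ge\frac\lambda{12C}=4\epsilon\quad\text{whenever }z_n\le\tfrac14.\tag{7}$$
The rescaling is deterministic and reveals nothing, so we argue in the original coordinates from now on.

**Step 2: the directions are found in order.** Number the forward queries to adding levels consecutively, one for each sample. Treat the output as a final query, made in sweep $S+1$. For a query with first component $x$, evaluate $z_l$ at $x/\lambda$. Let $\omega_l$ be the index of the first query with $z_l>1/8$, or $\infty$ if there is none. In particular, $\omega_0=1$.

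Fix $l\ge1$. We construct a player for the target $g^l$. The player draws the data of all other targets and runs the method. For each query to an adding level, it lists the vector $(x_l/\lambda)/R(x_l/\lambda)$, whose inner product with $g^l$ is $z_l$. It answers as if $z_l\le1/8$, that is, with $\psi(z_l)=\psi'(z_l)=0$. This simulation is exact up to and including the choice of query $\omega_l$. Before query $\omega_{l-1}$, we also have $\psi(z_{l-1})=\psi'(z_{l-1})=0$. The adding levels then require no data of target $l$.

In B, the player must also simulate block $l$ of each sample $G+sZ$ at a matrix level. The value requires one exact query. The forward product $(G+sZ)^\top v$ requires another, and the player draws $Z^\top v$ itself. Let $V$ be the projection onto the span of $v$. For a later backward vector $w$, the component $V(G+sZ)w$ is determined by the forward answer. The matrix $(I-V)Z$ is independent of the instance and of everything observed so far. Hence one noisy query, rescaled by $\|w\|$ and projected by $I-V$, gives the remaining component with the correct law.

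The number of queries made by the player does not depend on $D$. Stop the simulation when query $\omega_{l-1}$ is chosen, or when the method ends. Lemma 4.1 with $t=0$ gives
$$\Pr(\omega_l\le\omega_{l-1},\ \omega_l<\infty)=o(1).$$
With $\mathcal E=\{\omega_0<\omega_1<\dots<\omega_n<\infty\}$, we conclude that
$$\Pr(\omega_n<\infty)\le\Pr(\mathcal E)+o(1).\tag{8}$$

**Step 3: each odd direction takes a long time.** Let $l$ be odd. The player now ends round $0$ when query $\omega_{l-1}$ is chosen. It receives $a^l$ and continues the simulation.

*In A,* let $t=\lfloor s^2/512\rfloor$, and call $l$ *fast* if $\omega_l-\omega_{l-1}\le t$. The player stops if a query has $z_k>1/8$ for some $k>l$. On $\mathcal E$, this cannot happen before $\omega_l$.

For any other query before $\omega_l$, either $z_{l-1}\le1/8$ and the target is not needed, or the noise lies in block $l$. In the second case, one exact query gives $z_l$, and one noisy query at $a^l$ gives $g^l+s\zeta$. These determine the value and the entire Jacobian sample. Each query is therefore one round of the game with one matrix and one noisy query per round. In that game, $\Pr(\tau<t)=t/(s^2+t)\le1/512$.

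*In B,* assume that $\theta=M/(5b)\ge64$, and take $t$ from Lemma 4.2. Call $l$ *fast* if query $\omega_l$ occurs at most $t$ sweeps after query $\omega_{l-1}$. Since $l$ is odd, knowing $a^l$ suffices to simulate all adding levels before $\omega_l$.

Noisy queries occur only in backward passes, with at most $b$ per matrix in each pass. If $l$ is fast, at most $t$ backward passes separate the two queries. The player assigns one backward pass to each round, and appends the exact queries of the last forward pass to round $t$.

In both instances, Lemma 4.1 now gives
$$\Pr(\mathcal E\text{ holds and }l\text{ is fast})\le\frac{64}{512}+o(1)=\frac18+o(1).\tag{9}$$

**Step 4: counting.** Suppose that $MN\le nt/4$ in A, or that $S\le nt/4$ in B. On $\mathcal E$, at most $n/4$ of the $n/2$ odd indices can fail to be fast. Summing (9) gives
$$\frac n4\Pr(\mathcal E)\le\frac n{16}+o(1).$$
By (8), $\Pr(\omega_n<\infty)\le1/4+o(1)$. For large $D$, some good realization therefore has $\omega_n=\infty$ with probability at least $1/2$. On that realization, (7) gives $\mathbb E\|\nabla F(\hat x)\|\ge2\epsilon$, which contradicts the guarantee of the method.

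Instance A thus implies, for small $\epsilon_0$,
$$N>\frac n{4M}\Big\lfloor\frac{M^2}{512\lambda^2}\Big\rfloor=\Omega(T\epsilon^{-4}).$$
If $\theta\ge64$, instance B implies
$$N=bS>\frac{nb}4\Big\lfloor\frac{\theta\ln\theta}4\Big\rfloor=\Omega\big(T\epsilon^{-2}\log(T/b)\big).$$
If $\theta<64$, then $T/b$ is bounded and the first estimate already implies the second. Averaging the two estimates proves the theorem. $\square$
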